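\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Ga}{\mathrm{Ga}}

\title{A Short Proof of the Neyman-Scott Partition Formula\\ via One Variable per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A Neyman-Scott process (NSP) produces a random number of data points and partitions them according to the latent events that caused them.
The main theorem of Wang, Degleris, Williams, and Linderman gives the distribution of this partition when the latent events have gamma weights.
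Existing derivations count labeled assignments, pass through a compound Poisson representation, or use Palm calculus.
Here, we give a proof that needs only the generating function of one Poisson variable and the gamma integral.
The idea is to attach a variable to each cluster of the target partition, so that its probability is a single coefficient in a product of independent factors.
The same calculation covers background points, empty clusters, the Gibbs sampling weights, and the Dirichlet process limit.
We also show that the accompanying claim, that those weights generate the partition sequentially, fails for three data points.
\end{abstract}

\section{Introduction}

Clustered point patterns are often explained by events that we cannot see.
In a Neyman-Scott process (NSP)~\cite{NS}, a Poisson number of latent events each emit a Poisson number of data points.
To infer which points belong together, one needs the prior probability of every possible grouping.
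Wang et al.~\cite[Theorem 1]{WDWL} give this probability for NSPs with gamma weights.
Their collapsed Gibbs sampler and their link to Dirichlet process mixtures both rest on it.

A small example shows where the work lies.
Suppose a neuron has $L$ bursts, with expected spike counts $w_1,\ldots,w_L$ summing to $W$.
Given these weights, the chance of recording three spikes, with spikes 1 and 3 from one burst and spike 2 from another, is
\begin{align*}
\frac{1}{3!}\, e^{-W} \sum_{l \neq l'} w_l^2\, w_{l'}.
\end{align*}
We must average this over the bursts, which are coupled by the constraint $l\neq l'$.
But apart from the $1/3!$, the expression is the coefficient of $st$ in
\begin{align*}
\prod_{l=1}^L e^{-w_l}\left(1+s\,w_l^2+t\,w_l\right).
\end{align*}
This is a product of independent factors, so its mean can be written down at once.

Earlier derivations take one of three routes.
The first is enumeration.
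Adapting Miller and Harrison~\cite{MH}, Wang et al.\ find the negative binomial law of the cluster sizes, divide by the number of assignments with those sizes, multiply by the number of labelings of the partition, and sum over $L$.
Miller et al.~\cite[Appendix A]{Micro} take the same steps with a negative binomial $L$.
The second route is that of Zhou and coauthors~\cite{Zhou,ZW,ZFW}, whose work is the closest to ours and already contains the formula in another parameterization.
They first prove that the occupied clusters form a compound Poisson process, and then convert lists of cluster sizes into set partitions with a combinatorial coefficient~\cite[Theorem 1 and Corollary 3]{ZFW}.
The third route combines the Laplace functional of a Poisson process with its Palm calculus.
It was applied to random partitions by Pitman~\cite{Pitman} and James~\cite{James}, and recently to shot noise Cox processes by Beraha et al.~\cite{BCG}.

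Here, we show that the observation in the example is enough to prove the whole theorem.
We never derive the law of the cluster sizes or count assignments, and we use no representation theorem or Palm formula.
The tools are classical.
Writing a sum over distinct indices as a coefficient is a standard device for permanents~\cite{Minc}, and generating functionals have long been used to find densities of cluster processes~\cite{DVJ,CM}.
Our contribution is the short argument that results from indexing the variables by the clusters of one fixed partition.

Section~\ref{sec:nsp} describes the model.
Section~\ref{sec:partition} proves the theorem, draws its consequences, and corrects the urn scheme stated in~\cite{WDWL}.
Section~\ref{sec:background} adds background points.
Results of~\cite{WDWL} are numbered as in its arXiv version.

\section{Neyman-Scott Processes}
\label{sec:nsp}

An NSP starts with $L\sim\Po(\Lb)$ \textit{latent events}, where $0<\Lb<\infty$ is the total latent intensity.
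The events are i.i.d.\ triples $(m_l,w_l,\theta_l)$ of a location, a weight, and a parameter.
Given the latent events, the data form a Poisson process with intensity $\sum_l w_l\,p(x,y\mid m_l,\theta_l)$, where each $p(\cdot\mid m,\theta)$ is a probability density.
Writing $W=\sum_l w_l$ and $[n]=\{1,\ldots,n\}$, the data and their \textit{parents} are generated as follows~\cite[Algorithm 2]{WDWL}.
\begin{enumerate}
\item Draw the number of data points, $N\sim\Po(W)$. In particular, $N=0$ if $L=0$.
\item For each $i\in[N]$, independently draw a parent $z_i\in[L]$, equal to $l$ with probability $w_l/W$.
\item For each $i\in[N]$, independently draw $(x_i,y_i)\sim p(x,y\mid m_{z_i},\theta_{z_i})$.
\end{enumerate}
Grouping the indices that share a parent gives a random partition $\Pi$ of $[N]$ into non-empty \textit{clusters}.
For $n\geq0$ and a partition $\cC$ of $[n]$, let $p(n,\cC)=\Pr(N=n,\ \Pi=\cC)$.

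\begin{assumption}
\label{asmp:gamma}
The weights follow the $\Ga(\alpha,\beta)$ distribution, with shape $\alpha>0$ and rate $\beta>0$, independently of the locations and parameters.
\end{assumption}

Wang et al.\ also write this model with Dirichlet proportions and a negative binomial $N$ (their Algorithm 4).
That version has the same law of $(N,\Pi)$, by the standard fact that, given $L\geq 1$, the sum $W$ is gamma distributed and independent of the Dirichlet vector $(w_l/W)_l$.
Our proof works directly with steps 1 and 2.

\section{Neyman-Scott Processes and Random Partitions}
\label{sec:partition}

Throughout, we abbreviate
\begin{align*}
q=\left(\frac{\beta}{1+\beta}\right)^{\alpha}, \qquad \gamma=\alpha\,\Lb\,q .
\end{align*}

\subsection{The partition distribution as a single coefficient}

The following is Theorem 1 of~\cite{WDWL}, together with a closed form for its coefficient $V_{n,k}$.

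\begin{theorem}
\label{thm:main}
Under Assumption~\ref{asmp:gamma}, for every $n\geq0$ and every partition $\cC$ of $[n]$ into $k$ clusters,
\begin{align}
\label{eq:main}
p(n,\cC)=V_{n,k}\prod_{B\in\cC}\frac{\Gamma(|B|+\alpha)}{\Gamma(\alpha)},
\end{align}
where
\begin{align}
\label{eq:V}
V_{n,k}
=\frac{1}{n!\,(1+\beta)^n}\sum_{\ell=k}^\infty \Po(\ell\mid\Lb)\,\frac{\ell!}{(\ell-k)!}\,q^\ell
=\frac{(\Lb q)^k\,e^{-\Lb(1-q)}}{n!\,(1+\beta)^n}.
\end{align}
\end{theorem}

\begin{proof}
Let $G(s)=\sum_\ell \Po(\ell\mid\Lb)\,s^\ell=e^{\Lb(s-1)}$, and let $\mu_j=\E[w^je^{-w}]$ for a single weight $w$.
Given the latent events, the probability that $N=n$ and the parents are $z_1,\ldots,z_n$ is
\begin{align}
\label{eq:assign}
\frac{e^{-W}W^n}{n!}\prod_{i=1}^n\frac{w_{z_i}}{W}
=\frac{1}{n!}\prod_{l=1}^L e^{-w_l}\,w_l^{|\{i\,:\,z_i=l\}|}.
\end{align}
The parents induce $\cC$ exactly when each latent event takes either nothing or one cluster of $\cC$, and each cluster is taken once.
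Hence $n!$ times the sum of~\eqref{eq:assign} over these parents is the coefficient of $\prod_{B\in\cC}t_B$ in the polynomial
\begin{align}
\label{eq:F}
F(t)=\prod_{l=1}^L e^{-w_l}\Big(1+\sum_{B\in\cC}t_B\,w_l^{|B|}\Big).
\end{align}
Given $L$, the factors are i.i.d., so $\E F(t)=G\big(\mu_0+\sum_B t_B\,\mu_{|B|}\big)$ for all $t\geq0$.
This is finite and $F$ has nonnegative coefficients, so the expectation may be taken coefficient by coefficient.
Differentiating once in each $t_B$ at $t=0$ gives
\begin{align}
\label{eq:general}
n!\;p(n,\cC)=G^{(k)}(\mu_0)\prod_{B\in\cC}\mu_{|B|}.
\end{align}
For gamma weights,
\begin{align*}
\mu_j=\frac{\beta^\alpha}{\Gamma(\alpha)}\int_0^\infty w^{j+\alpha-1}e^{-(1+\beta)w}\,\mathrm{d}w
=\frac{q}{(1+\beta)^j}\,\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)}.
\end{align*}
Thus~\eqref{eq:main} holds with $V_{n,k}=q^kG^{(k)}(q)/(n!\,(1+\beta)^n)$.
The two expressions for $G$ give the two expressions in~\eqref{eq:V}.
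\end{proof}

The choice of variables is what keeps the proof short.
With one variable per data point, the corresponding coefficient would mix all partitions of $[n]$.
With one variable per cluster size, clusters of equal size would have to be told apart by counting.
With one variable per cluster of $\cC$, the argument of $G$ is affine and each variable is differentiated once, so neither issue arises.

Equation~\eqref{eq:general} uses neither the gamma nor the Poisson assumption in an essential way.
It holds for any positive i.i.d.\ weights and any independent $L$ with generating function $G$, because $\mu_0<1$ makes $\E F(t)$ finite for small $t\geq0$.
A Poisson $L$ gives the formula of~\cite[Corollary 3]{ZFW} for finite L\'evy measures.
A negative binomial $L$ with gamma weights gives~\cite[eq.~(3)]{Micro}.
Argiento and De Iorio~\cite[Theorem 1]{AD} have a related integral formula for samples of fixed size.

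\subsection{Gibbs weights and the Dirichlet process limit}

The facts needed for posterior inference can now be read off.
They include Lemmas 1 and 2 and Corollary 3 of~\cite{WDWL}; part (b) also appears in~\cite[eq.~(15)]{ZW}.

\begin{corollary}
\label{cor:gibbs}
Under Assumption~\ref{asmp:gamma}, the following hold.
\begin{enumerate}
\item[(a)] The ratio $V_{n,k+1}/V_{n,k}$ equals $\Lb q$.
\item[(b)] Given $N=n$ and the partition $\cC'$ of $[n]\setminus\{i\}$, index $i$ joins $B\in\cC'$ with probability proportional to $|B|+\alpha$, and forms its own cluster with probability proportional to $\gamma$.
\item[(c)] Fix $\beta$ and $n\geq1$. If $\alpha\to0$ and $\alpha\Lb\to\gamma_0\in(0,\infty)$, then $p(\cC\mid n)$ converges to the distribution proportional to $\gamma_0^{|\cC|}\prod_{B\in\cC}(|B|-1)!$.
\item[(d)] The number $L-|\Pi|$ of latent events with no data points is $\Po(\Lb q)$, independently of $(N,\Pi)$.
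\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:proofs}.
The limit in (c) is the partition distribution of a Dirichlet process with concentration $\gamma_0$~\cite{Antoniak}.
For every $\alpha$, the clusters receive i.i.d.\ locations and parameters, since they have distinct parents.
The limiting model for the data is therefore a Dirichlet process mixture.

\subsection{The Gibbs weights do not form an exact urn scheme}

Part (b) concerns one index in a data set of known size.
Theorem 2 of~\cite{WDWL} asserts more: that inserting the indices $2,\ldots,n$ in turn with these weights, starting from $\{\{1\}\}$, gives a draw from $p(\cC\mid n)$.
Proposition 1 there deduces that these distributions are consistent as $n$ varies.
Neither assertion holds.

\begin{proposition}
\label{prop:urn}
For all $\alpha,\beta,\Lb>0$, sequential insertion with the weights of Corollary~\ref{cor:gibbs}(b) fails to produce $p(\cC\mid 3)$.
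Moreover, deleting index $3$ from a draw of $p(\cC\mid3)$ fails to produce $p(\cC\mid2)$.
\end{proposition}

The calculation is in Appendix~\ref{app:proofs}.
The weights for inserting index $n$ sum to $n-1+\alpha|\cC'|+\gamma$.
This sum depends on $\cC'$, whereas the induction in~\cite{WDWL} absorbs it into a constant of proportionality.
The phenomenon is known for this family of partitions.
Zhou and Walker~\cite[Section 4]{ZW} describe the dependence on $n$ and give an exact sequential sampler, and Miller et al.~\cite{Micro} make the same distinction for their model.
The assignment step of the collapsed Gibbs sampler in~\cite{WDWL} needs only the conditional weights, so it is unaffected.

\section{Including Background Data Points}
\label{sec:background}

Now add a fixed background intensity with total mass $0<w_0<\infty$.
It acts as one more parent, labeled $0$.
Thus $N\sim\Po(w_0+W)$, and $z_i=l$ with probability $w_l/(w_0+W)$ for $0\leq l\leq L$.
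Let $p(n,\cC_0,\cC)$ be the probability that $N=n$, that the set of background indices is $\cC_0$, and that the remaining indices are partitioned as $\cC$.

\begin{theorem}
\label{thm:background}
Under Assumption~\ref{asmp:gamma}, with $n_0=|\cC_0|$,
\begin{align}
\label{eq:background}
p(n,\cC_0,\cC)=\frac{(n-n_0)!}{n!}\,e^{-w_0}w_0^{n_0}\;V_{n-n_0,|\cC|}\prod_{B\in\cC}\frac{\Gamma(|B|+\alpha)}{\Gamma(\alpha)}.
\end{align}
Given $N=n$ and the background set and clusters of all other indices, an index joins the background, joins a cluster $B$, or forms its own cluster with probabilities proportional to $w_0(1+\beta)$, $|B|+\alpha$, and $\gamma$, respectively.
\end{theorem}

This is Theorem 4 of~\cite{WDWL}, with its urn weights read as conditional probabilities.
No new averaging is required, since the background only contributes a constant factor to~\eqref{eq:assign} (see Appendix~\ref{app:proofs}).

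\section{Discussion}

The partition formula of a Neyman-Scott process is one mixed derivative of the generating function of $L$.
The earlier proofs by enumeration are elementary too, so the gain lies in the steps removed.
The factorials of the cluster sizes, which those proofs introduce and then cancel, never appear.
The series defining $V_{n,k}$ is $q^kG^{(k)}(q)$, and the constant weight for opening a new cluster is the identity $G'=\Lb\,G$.

The argument also separates the two modeling choices.
In~\eqref{eq:general}, the weight for joining a cluster $B$ is $\mu_{|B|+1}/\mu_{|B|}$, which depends only on the distribution of the event weights.
The weight for opening a new cluster beside $k$ others is $\mu_1G^{(k+1)}(\mu_0)/G^{(k)}(\mu_0)$, and this is the only place where the distribution of $L$ enters.
What the proof does need is independence between latent events.
Models with interacting events, such as repulsive priors, would require another way to evaluate $\E F(t)$.

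\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
Part (a) follows from the closed form in~\eqref{eq:V}.
That closed form and the identity $\Gamma(1+\alpha)=\alpha\Gamma(\alpha)$ also show that, for fixed $n$,
\begin{align}
\label{eq:conditional}
p(\cC\mid n)\propto\prod_{B\in\cC}\gamma\,\frac{\Gamma(|B|+\alpha)}{\Gamma(1+\alpha)}.
\end{align}
Relative to the same product over $\cC'$, adding $i$ to $B$ contributes a factor $|B|+\alpha$, and adding the singleton $\{i\}$ contributes a factor $\gamma$.
This proves (b).

In the limit of (c), we have $q\to1$ and $\gamma\to\gamma_0$, so the factor for $B$ in~\eqref{eq:conditional} tends to $\gamma_0(|B|-1)!$.
There are finitely many partitions of $[n]$, so the normalizing constant converges to the corresponding positive sum.

For (d), replace the $1$ in each factor of~\eqref{eq:F} by $u\in[0,1]$.
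Every latent event that takes nothing now contributes a factor $u$, and the derivation of~\eqref{eq:general} gives
\begin{align*}
n!\;\E\big[u^{L-|\Pi|}\,\mathbb{I}[N=n,\ \Pi=\cC]\big]=G^{(k)}(uq)\prod_{B\in\cC}\mu_{|B|},
\end{align*}
where $k=|\cC|$.
Dividing by the value at $u=1$ leaves $e^{\Lb q(u-1)}$.
This is the generating function of $\Po(\Lb q)$, and it does not depend on $(n,\cC)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:urn}]
By~\eqref{eq:conditional}, the partitions $\{\{1,2\},\{3\}\}$ and $\{\{1,3\},\{2\}\}$ are equally likely given $N=3$.
Sequential insertion gives them the probabilities
\begin{align*}
\frac{1+\alpha}{1+\alpha+\gamma}\cdot\frac{\gamma}{2+\alpha+\gamma}
\qquad\text{and}\qquad
\frac{\gamma}{1+\alpha+\gamma}\cdot\frac{1+\alpha}{2+2\alpha+\gamma},
\end{align*}
which differ because $\alpha>0$.

Next, by~\eqref{eq:conditional}, the odds that indices $1$ and $2$ share a cluster are $(1+\alpha)/\gamma$ given $N=2$.
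Given $N=3$, they are
\begin{align*}
\frac{\gamma(1+\alpha)(2+\alpha)+\gamma^2(1+\alpha)}{2\gamma^2(1+\alpha)+\gamma^3}
=\frac{1+\alpha}{\gamma}\cdot\frac{2+\alpha+\gamma}{2+2\alpha+\gamma},
\end{align*}
which is strictly smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:background}]
With a background, the product on the right of~\eqref{eq:assign} starts at $l=0$.
For parents with background set $\cC_0$, the probability is therefore $e^{-w_0}w_0^{n_0}(n-n_0)!/n!$ times the expression~\eqref{eq:assign} for the other $n-n_0$ indices.
Summing over the parents that induce $\cC$, taking expectations, and applying Theorem~\ref{thm:main} gives~\eqref{eq:background}.

By~\eqref{eq:V}, for fixed $n$ this probability is proportional to $(w_0(1+\beta))^{n_0}$ times the product in~\eqref{eq:conditional}.
Placing an index in the background, in a cluster $B$, or alone thus contributes a factor $w_0(1+\beta)$, $|B|+\alpha$, or $\gamma$, respectively.
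\end{proof}

\end{document}
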